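\documentclass{article}
\usepackage[paperwidth=7in, paperheight=10in, margin=.875in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title{Spatial extreme values: five limit types for argmins\\ and their domains of attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sites of the successive smallest values of $f_n(x_i)=\xi_i/\lambda(x_i)+g_n(x_i)$ as $n$ sites fill a bounded domain. The $\xi_i$ are i.i.d.\ with an arbitrary continuous distribution function $F$. The functions $1/\lambda$ and $g_n$ lie in a fixed finite-dimensional space whose nonconstant elements have null level sets. We prove that, outside two degenerate situations, the limit law of the sequence of argmins must belong to one of five types. Three come from the Fisher--Tippett--Gnedenko families. The other two come from slowly varying tails, for which the minimum value has no nondegenerate affine limit. Under the same assumptions, we show that convergence of only the first three argmins to the limit found by Garc\'ia Trillos, Murray and Sanz-Alonso, when that limit is nondegenerate, forces $F$ to be regularly varying of index one at its lower endpoint.
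\end{abstract}

\section{Introduction}

The Fisher--Tippett--Gnedenko theorem answers two questions about the smallest of $n$ i.i.d.\ random variables. It lists the possible limit laws, and it says which distributions lead to each of them. This paper asks the same two questions about the \emph{locations} of the smallest values of a spatially inhomogeneous sample.

We use the server model of Garc\'ia Trillos, Murray and Sanz-Alonso \cite{GMS}. A request goes to servers at sites $x_1,\dots,x_n$, and the $i$-th server answers at time
\begin{equation}\label{eq:model}
f_n(x_i)=\frac{\xi_i}{\lambda(x_i)}+g_n(x_i).
\end{equation}
Here $\xi_i$ is noise, $\lambda$ is a processing speed and $g_n$ is a deterministic latency. The $k$-th argmin is the site of the $k$-th answer. Up to a common factor, \cite{GMS} treats $g_n=g/n$ and nonnegative noise with distribution function $t+O(t^2)$ near zero. It shows that the first $k$ argmins converge for every $k$, and it gives an integral formula for the limit. The extension to the other extreme value families is left open in \cite[Remark 1.5]{GMS}.

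Our main contribution is a converse to that extension. We assume nothing about the tail of the noise or the size of the latency, and suppose only that the argmins have a nondegenerate limit. Under a regularity hypothesis on the shapes of $\lambda$ and $g_n$, we deduce the form of the limit and of the tail. There turn out to be five types rather than three. A second contribution is the direct limit theorem for all five types. A third is a necessary and sufficient condition for the conclusion of \cite{GMS}, in which necessity already follows from $k=3$.

\subsection{Main results}

Throughout, $K$ is the closure of a bounded connected open set $D\subset\R^d$. The sites $x_i\in K$ are distinct, and $\mu_n:=\frac1n\sum_{i\le n}\delta_{x_i}$ converges weakly to a measure $\mu$ with support $K$. The functions $\lambda:K\to(0,\infty)$ and $g_n:K\to\R$ are continuous. The $\xi_i$ are i.i.d.\ with a continuous distribution function $F$, and $\ell:=\inf\{y:F(y)>0\}\ge-\infty$.

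We write $X_n=(X_n^{(1)},X_n^{(2)},\dots)$ for the sites in increasing order of $f_n$, with the last one repeated forever. Convergence in law in the compact space $K^{\N}$ means convergence of the first $k$ argmins for every $k$.

The five types are described by the following functions, where $\alpha,m\in(0,\infty)$.
\[
\begin{array}{c|ccccc}
 & \text{I} & \text{II} & \text{III} & \text{IV} & \text{V}\\ \hline
M(v),\ v<0 & e^v & 0 & |v|^{-\alpha} & 0 & m\\
M(v),\ v>0 & e^v & v^\alpha & \infty & m & \infty
\end{array}
\]
We say that $F$ is \emph{attracted to} $M$ if there are $A_n>0$ and $B_n\in\R$ with
\begin{equation}\label{eq:attr}
nF(B_n+A_nv)\to M(v)\qquad\text{for all }v\ne0 .
\end{equation}
Types I--III give the classical domains of attraction for minima. By Lemma \ref{lem:slow}, type IV means that $\ell>-\infty$ and $F(\ell+y)$ is slowly varying as $y\downarrow0$. Type V means that $\ell=-\infty$ and $F(-y)$ is slowly varying as $y\to\infty$. Given \eqref{eq:attr}, the latency on the scale of the noise is
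\[
\hat g_n:=\frac{g_n+B_n/\lambda}{A_n}.
\]
Additive constants do not affect argmins, so we consider boundedness and convergence of $\hat g_n$ \emph{modulo constants}, that is, in $C(K)/\R$.

\begin{defn}\label{def:seq}
Let $g\in C(K)$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process on $(0,\infty)$, and let $Y_1,Y_2,\dots$ be an independent i.i.d.\ sample from $\mu$. Form a list of sites as follows.
\begin{itemize}
\item \emph{Types I--III.} Put $S_j:=M^{-1}(\Gamma_j)/\lambda(Y_j)+g(Y_j)$. Put $t^*:=\infty$ in types I and II, and $t^*:=\min g$ in type III. List the $Y_j$ with $S_j<t^*$ in increasing order of $S_j$.
\item \emph{Type IV.} Here we require the level sets of $g$ to be $\mu$-null. List the $Y_j$ with $\Gamma_j<m$ in increasing order of $g(Y_j)$, and then all other $Y_j$ in their original order.
\item \emph{Type V.} List the $Y_j$ with $\Gamma_j<m$ in their original order.
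\end{itemize}
An \emph{$(M,g)$-sequence} is a random element of $K^\N$ that can be realized so that it starts with this list and, if the list is finite, has all further terms in $\argmin g$. The pair $(M,g)$ is \emph{determinate} if the list is a.s.\ infinite or $g$ has only one minimizer. In that case all $(M,g)$-sequences have the same law.
\end{defn}

Types I, II and IV are always determinate. In types I--III we set
\[
\Lambda(t):=\int_K M\bigl(\lambda(x)(t-g(x))\bigr)\,\mu(dx),\qquad t<t^*.
\]
The list of type III has a Poisson length with mean $\Lambda(t^*-)$, which can be finite. We state the direct theorem first.

\begin{thm}\label{thm:direct}
Suppose that \eqref{eq:attr} holds and that $\hat g_n\to g$ modulo constants along a subsequence. In type IV, suppose also that $g$ has $\mu$-null level sets. Then every limit point in law of $X_n$ along this subsequence is an $(M,g)$-sequence.

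On the event that the list has at least $k$ terms, its first $k$ terms have the following density at $(y_1,\dots,y_k)$ with respect to $\mu^{\otimes k}$. In types I--III it is
\begin{equation}\label{eq:dens}
\int_{t_1<\dots<t_k<t^*}e^{-\Lambda(t_k)}\prod_{j=1}^k\lambda(y_j)\,M'\bigl(\lambda(y_j)(t_j-g(y_j))\bigr)\,dt_1\cdots dt_k .
\end{equation}
In type IV it is
\begin{equation}\label{eq:dens4}
e^{-m}\sum_{j=0}^{k-1}m^j\,\one_{\{g(y_1)<\dots<g(y_j)\}}
+m^ke^{-m\mu(g\le g(y_k))}\,\one_{\{g(y_1)<\dots<g(y_k)\}},
\end{equation}
and in type V it is the constant $\Prob(\Gamma_k<m)$.
\end{thm}

For $M(v)=v_+$ and $\mu=\rho\,dx$, the $(M,g)$-sequence is the sequence of argmins of the process $W_{\lambda\rho}+g$ of \cite{GMS}. Formula \eqref{eq:dens} then recovers \cite[Theorem 1.2]{GMS}, together with the factor $\prod_j\lambda(y_j)\rho(y_j)$, which is needed for a Lebesgue density and is omitted there.

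For the converse we use the following hypothesis.
\begin{itemize}
\item[(H)] The functions $1$, $1/\lambda$ and all $g_n$ belong to a finite-dimensional space $V\subset C(K)$, and every nonzero element of $V$ vanishes only on a $\mu$-null set.
\end{itemize}
For example, (H) holds if $\mu$ has a density on $D$, the functions $\lambda,g\in C(K)$ are real analytic in $D$, and $g_n=c_ng$ with arbitrary real $c_n$.

We call a random sequence $X$ in $K$ \emph{degenerate} if it is an i.i.d.\ sample from $\mu$, or if the law of $X^{(1)}$ is singular with respect to $\mu$. These are the outcomes when the noise overwhelms the spatial structure, and when the latency overwhelms the noise. A pair $(M,g)$ with $g\in V$ is \emph{admissible} if $g$ is nonconstant, or if $M$ has type I--III and $\lambda$ is nonconstant.

\begin{thm}\label{thm:types}
Assume {\rm(H)}, and suppose that $X_n$ converges in law to a nondegenerate sequence $X$.
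\begin{enumerate}
\item $F$ is attracted to a function $M$ of one of the five types, which can be chosen to depend only on $\mu$, $\lambda$ and the law of $X$.
\item The constants in \eqref{eq:attr} can be chosen so that $\hat g_n$ is bounded modulo constants and, for each of its limit points $g$, the pair $(M,g)$ is admissible and $X$ is an $(M,g)$-sequence.
\item In types I--III, $\hat g_n$ converges modulo constants.
\end{enumerate}
Conversely, let $(M,g)$ be admissible and determinate, let \eqref{eq:attr} hold, and take $g_n=A_ng-B_n/\lambda$. Then $X_n$ converges in law to the $(M,g)$-sequence, and this sequence is nondegenerate.
\end{thm}

Together with Lemma \ref{lem:slow}, this identifies the noise distributions that can produce a limit.

\begin{cor}
Let $V$ be as in {\rm(H)} and contain a function with only one minimizer. There exist $g_n\in V$ for which $X_n$ has a nondegenerate limit if and only if $F$ lies in a classical domain of attraction for minima or is slowly varying at its lower endpoint, finite or infinite.
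\end{cor}

For the limit found in \cite{GMS}, three argmins are enough.

\begin{thm}\label{thm:three}
Assume {\rm(H)}. Let $(v_+,g)$ be admissible, and let $X^0$ be the $(v_+,g)$-sequence. The following are equivalent.
\begin{enumerate}
\item[(i)] $(X_n^{(1)},X_n^{(2)},X_n^{(3)})$ converges in law to the first three terms of $X^0$.
\item[(ii)] $X_n$ converges in law to $X^0$.
\item[(iii)] $\ell>-\infty$, the function $F(\ell+y)$ is regularly varying of index one as $y\downarrow0$, and $(g_n+\ell/\lambda)/A_n\to g$ modulo constants, where $nF(\ell+A_n)=1$.
\end{enumerate}
In particular, if $\ell=0$, $g$ is nonconstant and $g_n=g/n$, these conditions hold if and only if $F(t)/t\to1$ as $t\downarrow0$.
\end{thm}

\subsection{Related work}

The classical theory is due to Fisher, Tippett and Gnedenko \cite{Gne}; see \cite{dHF,Res} for accounts based on quantile functions and Poisson processes. Locations of extremes have been studied extensively in the theory of continuous choice. Resnick and Roy \cite{RR} and Dagsvik \cite{Dag} work with max-stable utility processes. Malmberg and H\"ossjer \cite{MH} obtain choice probabilities in the limit of many options.

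Apart from \cite{GMS}, the closest work is that of Davydov and Rotar \cite{DR1,DR2}. They find the limit law of the index of the largest of $n$ independent variables with asymptotically proportional tails. Within that class of tails, \cite{DR1} also relates convergence to regular variation of the cumulative proportionality constants. Our use of the total cumulative hazard as a clock follows \cite{DR1}, and the case $k=1$ of \eqref{eq:momn} below is their formula (3.3).

These limit theorems start from an assumption on the tails. For types I and II our Theorem \ref{thm:direct} is likewise a routine application of the Poisson method. The new content is mainly in Theorems \ref{thm:types} and \ref{thm:three}, where the tail behavior is a conclusion. Converse theorems based on the \emph{values} of order statistics are classical; see for instance Smid and Stam \cite{SS}. We know of no earlier classification in which only the order of the sites is observed. The wide separation of extremes under a slowly varying tail, which underlies types IV and V, goes back to Darling \cite{Dar}.

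\subsection{Applications and extensions}

\subsubsection{Inference from the order of responses}
It is asked in \cite{GMS} whether the model can be inferred from the first responders and their response times. Suppose that (H) holds, that $\mu$ and $\lambda$ are known, and that the limit is nondegenerate. Then the limit law of the order alone identifies $M$. In types I--III it also identifies $g$ up to a constant, by \eqref{eq:RM} below.

\subsubsection{Questions left open}
Theorem \ref{thm:types} assumes convergence of the first $k$ argmins for every $k$. We do not know whether a fixed $k$ suffices in general, as it does in Theorem \ref{thm:three}. Also, when the list is finite and $g$ has several minimizers, we do not describe how the later argmins are shared among them.

\subsection{Outline}
Section \ref{sec:prelim} proves the facts about quantile functions that we need, and shows how to recover cumulative hazards from the law of the argmins. Section \ref{sec:proofs} proves the three theorems. Section \ref{sec:ex} works out an example.

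\section{Preliminaries}\label{sec:prelim}

\subsection{Quantile functions and domains of attraction}

Let $H:=-\log(1-F)$, a continuous function with values in $[0,\infty]$, and let $Q(p):=\inf\{y:H(y)\ge p\}$ for $p>0$. Then $Q$ is strictly increasing and $Q(0+)=\ell$. Throughout, $\cE$ denotes a unit exponential variable, so $Q(\cE)$ has distribution function $F$. Condition \eqref{eq:attr} is unchanged if $F$ is replaced by $H$. For constants $a_n>0$ and $b_n$ we write
\[
q_n(s):=\frac{Q(s/n)-b_n}{a_n},\qquad N_n(v):=nH(b_n+a_nv).
\]
We pass between limits of these two functions by means of
\begin{equation}\label{eq:inv}
q_n(s)\le v\iff s\le N_n(v).
\end{equation}

We use the following classical facts \cite[Chapter 1]{dHF}. If an affine normalization of $\min_{i\le n}\xi_i$ has a nonconstant limit in law, then $F$ is attracted to exactly one $M$ of types I--III. For that $M$, any two choices of constants satisfy $A_n'/A_n\to1$ and $(B_n'-B_n)/A_n\to0$. Attraction to $v_+$ holds exactly when $\ell>-\infty$ and $F(\ell+\cdot)$ is regularly varying of index one at zero. One may then take $B_n=\ell$ and $nF(\ell+A_n)=1$.

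The first lemma says that convergence of $q_n$ on any interval is enough.

\begin{lem}\label{lem:local}
If $q_n$ converges on a nonempty open interval to a continuous strictly increasing function, then $F$ is attracted to some $M$ of type I--III.
\end{lem}

\begin{proof}
Call an open interval good if such convergence holds on it for some constants. The convergence is then locally uniform, and the constants may be chosen so that $q_n(s_1)=0$ and $q_n(s_2)=1$ for any given $s_1<s_2$ in the interval. Hence the union of two overlapping good intervals is good.

If $I$ is good and $c>0$, then $c^{-1}I$ is good. Indeed, with $n'=\lfloor cn\rfloor$ we have $Q(s/n)=Q(s_n/n')$, where $s_n\to cs$. For $c>1$ close to $1$, the intervals $c^jI$, $j\in\mathbb Z$, overlap consecutively and cover $(0,\infty)$. So for suitable constants $q_n$ converges on $(0,\infty)$ to a strictly increasing function $q$. The normalized minimum has the law of $q_n(\cE)$, which converges to the nonconstant variable $q(\cE)$.
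\end{proof}

The next lemma treats limits with a flat piece.

\begin{lem}\label{lem:flat}
Let $m\in(0,\infty)$.
\begin{enumerate}
\item[(a)] Suppose that for some $m'\in[0,m)$ we have $q_n(s')-q_n(s)\to0$ whenever $s,s'\in(m',m)$, and $\liminf_n(q_n(s')-q_n(s))>0$ whenever $m'<s<m<s'$. Then $\ell>-\infty$ and
\begin{equation}\label{eq:rap4}
\lim_{p\downarrow0}\frac{Q(cp)-\ell}{Q(p)-\ell}=\infty\qquad(c>1).
\end{equation}
Moreover \eqref{eq:attr} holds in type IV with $A_n=a_n$ and $B_n=\ell$.
\item[(b)] Suppose that $q_n(s)\to0$ for $s>m$, and $\limsup_n q_n(s)<0$ for $s<m$. Then $\ell=-\infty$ and
\begin{equation}\label{eq:rap5}
\lim_{p\downarrow0}\frac{Q(p)}{Q(cp)}=\infty\qquad(c>1).
\end{equation}
Moreover \eqref{eq:attr} holds in type V with $A_n=a_n$ and $B_n=b_n$.
\end{enumerate}
\end{lem}

\begin{proof}
By monotonicity it suffices to consider $c$ close to $1$. Put $\Delta(p):=Q(p)-Q(p/c)>0$.

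(a) Choose $s$ with $m'<s/c<s<m<cs$, and let $n=\lfloor s/p\rfloor$. Then $np\to s$ as $p\downarrow0$, so the hypotheses and monotonicity give $\Delta(p)/\Delta(cp)\to0$. Comparison with a geometric series yields
\[
Q(p)-\ell=\sum_{j\ge0}\Delta(p/c^j)=o(\Delta(cp)).
\]
This proves that $\ell$ is finite and that \eqref{eq:rap4} holds.

Now let $\bar q_n(s):=(Q(s/n)-\ell)/a_n$. By \eqref{eq:rap4}, $\bar q_n(s')\sim q_n(s')-q_n(s)$ for $s<s'$. Thus $\bar q_n\to0$ on $(m',m)$, and hence on $(0,m)$, while $\liminf\bar q_n>0$ on $(m,\infty)$. Using \eqref{eq:rap4} again, $\bar q_n\to\infty$ on $(m,\infty)$. By \eqref{eq:inv} this is \eqref{eq:attr}.

(b) Choosing $s/c<m<s$, we get in the same way $\Delta(cp)/\Delta(p)\to0$. Given $\varepsilon\in(0,1)$, take $p_0$ with $\Delta(cp)\le\varepsilon\Delta(p)$ for $p\le p_0$. Then $\Delta(p_0/c^j)\to\infty$, so $\ell=-\infty$. Summing $\Delta(c^jp)$ over the $j\ge1$ with $c^{j-1}p\le p_0$ gives
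\[
Q(p_0)-Q(p)\le\frac{\varepsilon}{1-\varepsilon}\,\Delta(p)\qquad(p\le p_0).
\]
Hence $|Q(p)|=o(\Delta(p))$, which is \eqref{eq:rap5}. For $s<s'<m<s''$ it follows that
\begin{equation}\label{eq:ratio5}
\frac{q_n(s'')-q_n(s)}{q_n(s'')-q_n(s')}\sim\frac{Q(s/n)}{Q(s'/n)}\to\infty .
\end{equation}
The denominator on the left stays away from zero, so $q_n(s)\to-\infty$. By \eqref{eq:inv} this gives \eqref{eq:attr}.
\end{proof}

\begin{lem}\label{lem:slow}
Fix $m>0$. Attraction to type IV holds if and only if $\ell>-\infty$ and $F(\ell+y)$ is slowly varying as $y\downarrow0$. Attraction to type V holds if and only if $\ell=-\infty$ and $F(-y)$ is slowly varying as $y\to\infty$. With $(a_n,b_n)=(A_n,B_n)$ we then have:
\begin{itemize}
\item in type IV, $q_n\to0$ on $(0,m)$, $q_n\to\infty$ on $(m,\infty)$, and $q_n(s')/q_n(s)\to\infty$ for $m<s<s'$;
\item in type V, $q_n\to-\infty$ on $(0,m)$, $q_n\to0$ on $(m,\infty)$, and $q_n(s)/q_n(s')\to\infty$ for $s<s'<m$.
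\end{itemize}
\end{lem}

\begin{proof}
If $F$ is slowly varying, take $B_n=\ell$ and $nF(\ell+A_n)=m$ in type IV, and $B_n=0$ and $nF(-A_n)=m$ in type V.

Conversely, assume \eqref{eq:attr}. The limits of $q_n$ follow from \eqref{eq:inv}, so Lemma \ref{lem:flat} applies. In type IV both $q_n$ and $\bar q_n$ tend to zero on $(0,m)$. Hence $(B_n-\ell)/A_n\to0$, and the claim on ratios follows from \eqref{eq:rap4}. In type V it follows from \eqref{eq:ratio5}.

Finally fix $c>1$. In type IV put $p=H(\ell+y)$. For small $y$, \eqref{eq:rap4} gives $Q(p/c)\le\ell+y/2$, that is, $H(\ell+y/2)\ge H(\ell+y)/c$. In type V, \eqref{eq:rap5} similarly gives $H(-2y)\ge H(-y)/c$ for large $y$. Since $H$ is monotone and $H\sim F$ at $\ell$, this is slow variation.
\end{proof}

\subsection{Recovering the hazard from the argmins}\label{sec:hazard}

In this subsection we assume (H), and that $V$ contains a nonconstant function. The space $\lambda V$ contains $1$ and $\lambda$, and its nonconstant elements have $\mu$-null level sets. In particular $\mu$ has no atoms. The set
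\[
\mathcal U:=\{u\in\lambda V:\ \min u=0,\ \max u=1\}
\]
is nonempty and compact. Since $K$ is connected and is the support of $\mu$, the function $G_u(v):=\mu(u\le v)$ is a homeomorphism of $[0,1]$ for every $u\in\mathcal U$.

\subsubsection{A Poisson clock}

Put $w_{n,t}:=\lambda\,(t-g_n)\in\lambda V$, so that $f_n(x_i)\le t$ exactly when $\xi_i\le w_{n,t}(x_i)$. The total hazard $\Lambda_n(t):=\sum_{i\le n}H(w_{n,t}(x_i))$ increases continuously from $0$ to $\infty$. For $r>0$ let $t_n(r)$ be the first time at which it equals $r$, and define
\[
\nu_{n,r}:=\sum_{i\le n}H\bigl(w_{n,t_n(r)}(x_i)\bigr)\,\delta_{x_i},\qquad \nu_{n,0}:=0 .
\]
Every summand is monotone in $t$, so any other $t$ with $\Lambda_n(t)=r$ gives the same measure. The measures $\nu_{n,r}$ increase with $r$ and have mass $r$. They are therefore $1$-Lipschitz in $r$ in the total variation norm.

Consider the Poisson process on $K\times(0,\infty)$ whose mean number of points in $B\times(0,r]$ is $\nu_{n,r}(B)$. Its second coordinates form a unit rate process. Let $Z_n^{(1)},Z_n^{(2)},\dots$ be the first coordinates, in order of arrival. Writing $\nu(\phi)=\int\phi\,d\nu$, we have for bounded $\phi_j$
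\begin{equation}\label{eq:iter}
\E\prod_{j=1}^k\phi_j(Z_n^{(j)})=\int_{0<r_1<\dots<r_k}e^{-r_k}\prod_{j=1}^k d\nu_{n,r_j}(\phi_j).
\end{equation}
If all $\phi_j$ equal $\phi$, an integration by parts turns this into
\begin{equation}\label{eq:momn}
\E\prod_{j=1}^k\phi(Z_n^{(j)})=\frac1{k!}\,\E\bigl[\nu_{n,\cE}(\phi)^k\bigr].
\end{equation}

The variables $\Lambda_n(f_n(x_i))$ are independent, and
\[
\Prob\bigl(\Lambda_n(f_n(x_i))\ge r\bigr)=\Prob\bigl(f_n(x_i)\ge t_n(r)\bigr)=e^{-\nu_{n,r}(\{x_i\})}.
\]
So they have the joint law of the first arrival times at the sites $x_i$. We may therefore couple $X_n$ and $Z_n$ so that $X_n$ starts with the distinct terms of $Z_n$, in order of first appearance.

\subsubsection{Charts}

Fix $r>0$ and write
\begin{equation}\label{eq:chart}
w_{n,t_n(r)}=b_n+a_nu_n,\qquad a_n\ge0,\quad b_n\in\R,\quad u_n\in\mathcal U .
\end{equation}
If the left side is constant, then $a_n=0$ and $u_n$ is arbitrary. With $N_n(v)=nH(b_n+a_nv)$ we have $\nu_{n,r}=N_n(u_n)\mu_n$. By compactness and Helly's theorem, every subsequence has a further one along which $u_n\to u$ uniformly and $N_n\to N$ pointwise, with $N:\R\to[0,\infty]$ nondecreasing. We call such a pair $(u,N)$ a \emph{chart at level $r$}.

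\begin{lem}\label{lem:chart}
Along a subsequence defining a chart $(u,N)$ at level $r$, the following hold.
\begin{enumerate}
\item[(a)] $N$ is finite on $(-\infty,1)$.
\item[(b)] Every weak limit point of $\nu_{n,r}$ is the sum of $N(u)\mu$ and a measure carried by the null set $\{u=1\}$. The latter measure vanishes if $N(1)<\infty$.
\item[(c)] For all $\tau<0$ close enough to zero, $\nu_{n,L(\tau)}\to N(u+\tau\lambda)\mu$ weakly, where $L(\tau):=\int N(u+\tau\lambda)\,d\mu$.
\end{enumerate}
\end{lem}

\begin{proof}
For $v<1$ we have $N_n(v)\mu_n(u_n\ge v)\le r$ and $\liminf\mu_n(u_n\ge v)\ge\mu(u>v)>0$. This gives (a).

Let $h_n\to h$ uniformly, with $h\in\lambda V$ nonconstant, and let $\phi$ be continuous with support in $\{h<1\}$. By (a), the functions $N_n(h_n)$ are eventually uniformly bounded on this support. Also $N_n(h_n(y_n))\to N(h(y))$ whenever $y_n\to y$ and $N$ is continuous at $h(y)$. The last condition holds for $\mu$-a.e.\ $y$, because $h$ has null level sets. The extended continuous mapping theorem gives
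\[
\int\phi\,N_n(h_n)\,d\mu_n\to\int\phi\,N(h)\,d\mu .
\]
Taking $h_n=u_n$, and noting that $\nu_{n,r}\le N_n(1)\mu_n$, proves (b).

For (c) take $h_n=u_n+\tau\lambda$. For small $\tau<0$ its limit is nonconstant and is less than $1$ on all of $K$. At time $t=t_n(r)+a_n\tau$ we have $w_{n,t}=b_n+a_nh_n$. Thus $\nu_{n,\Lambda_n(t)}=N_n(h_n)\mu_n$ converges to $N(u+\tau\lambda)\mu$, and its mass $\Lambda_n(t)$ converges to $L(\tau)$. The Lipschitz bound finishes the proof.
\end{proof}

\subsubsection{The hazard profile of a limit}

Different subsequences may give different charts. The next proposition shows that the function $N(u)$ is nevertheless fixed by the limit law of the argmins.

\begin{prop}\label{prop:id}
Suppose that $X_n\to X$ in law along a subsequence. There are functions $R_r\in L^1(\mu)$, $r>0$, determined by $\mu$ and the law of $X$, with the following properties.
\begin{enumerate}
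\item[(a)] $R_r\mu$ is the absolutely continuous part of every weak limit point of $\nu_{n,r}$ along the subsequence. In particular $R_r=N(u)$ a.e.\ for every chart at level $r$ extracted from it.
\item[(b)] There is a $\mu$-null set $C$ such that, for all $k$ and all Borel $\phi:K\to[0,1]$ vanishing on $C$,
\[
k!\;\E\prod_{j=1}^k\phi(X^{(j)})=\E\Bigl(\int\phi R_{\cE}\,d\mu\Bigr)^k .
\]
\item[(c)] If $\int R_r\,d\mu=r$ for all $r$, the law of $X$ is given by the right side of \eqref{eq:iter}, with $R_r\mu$ in place of $\nu_{n,r}$.
\end{enumerate}
Moreover, $X$ is an i.i.d.\ sample from $\mu$ if and only if $R_r\equiv r$ for all $r$.
\end{prop}

\begin{proof}
By the Lipschitz bound and a diagonal argument, we can refine the subsequence so that $\nu_{n,r}\to\nu_r$ weakly for all $r$, and so that it defines a chart $(u^l,N^l)$ at each integer level $l$. Put $C_l:=\{u^l=1\}$ and $C:=\bigcup_lC_l$. Since $\nu_r\le\nu_l$ for $r\le l$, Lemma \ref{lem:chart}(b) shows that the absolutely continuous part of $\nu_r$ is its restriction to $K\setminus C$. Call this part $R_r\mu$.

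Let $\phi:K\to[0,1]$ be continuous, with support disjoint from $C_l$. By Lemma \ref{lem:chart}(a), $\nu_{n,l}(\{x_i\})=O(1/n)$ uniformly on this support. The probability that some site in the support has two arrivals before time $l$ is therefore $O(1/n)$. If no site in the support is repeated among $Z_n^{(1)},\dots,Z_n^{(k)}$, then
\[
\prod_{j\le k}\phi(X_n^{(j)})=\prod_{j\le k}\phi(Z_n^{(j)}),
\]
because the two sequences agree up to and including the first zero factor, if there is one. Letting $n\to\infty$ in \eqref{eq:momn}, we obtain
\[
\Bigl|\E\prod_{j\le k}\phi(X^{(j)})-\frac1{k!}\E\bigl[\nu_\cE(\phi)^k\bigr]\Bigr|\le\Prob(\Gamma_k>l).
\]
This inequality is preserved under pointwise limits of $\phi$. It thus holds for all Borel $\phi:K\to[0,1]$ vanishing on $C_l$. Letting $l\to\infty$ proves (b).

Now take $\phi=\one_B$ with $B\cap C=\emptyset$. By (b), the law of $X$ determines all moments of $\nu_\cE(B)$. These moments determine its distribution, since $0\le\nu_\cE(B)\le\cE$. The function $r\mapsto\nu_r(B)$ is continuous and nondecreasing, so it is determined by that distribution. Hence two families constructed in this way for the same law of $X$, even from different $F$ and $g_n$, agree outside the union of their null sets. This proves uniqueness of $R$, and with it (a).

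Under the hypothesis of (c) we have $\nu_r=R_r\mu$. For continuous $\phi_j$, the derivatives of $r\mapsto\nu_{n,r}(\phi_j)$ are uniformly bounded and converge weak-$*$ in $L^\infty$. So do their tensor products, and we may pass to the limit in \eqref{eq:iter}. The limit law of $(Z_n^{(j)})_{j\le k}$ is absolutely continuous with respect to $\mu^{\otimes k}$, so it does not charge the diagonals. The probability of a repetition therefore tends to zero, and $X_n$ has the same limit as $Z_n$.

Finally, if $R_r\equiv r$ then (c) shows that $X$ is i.i.d.\ with law $\mu$. If $X$ is i.i.d.\ with law $\mu$, then (b) shows that $\nu_\cE(B)$ has the moments of $\mu(B)\cE$, so $R_r\equiv r$.
\end{proof}

We call $R$ the \emph{profile} of $X$. By construction, $r\mapsto R_r$ is continuous in $L^1(\mu)$, and both $R_r$ and the singular mass $r-\int R_r\,d\mu$ are nonnegative and nondecreasing in $r$.

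In types I--III the profile is explicit. Suppose that \eqref{eq:attr} holds and that $\hat g_n-c_n\to g$ uniformly along the subsequence, for some constants $c_n$. Then $w_{n,A_n(t+c_n)}=B_n+A_n\lambda\,(t+c_n-\hat g_n)$. The convergence in \eqref{eq:attr} is locally uniform where $M$ is finite, so
\begin{equation}\label{eq:RM}
R_{\Lambda(t)}=M\bigl(\lambda\,(t-g)\bigr),\qquad t<t^*,
\end{equation}
with the convention $R_0=0$.

\section{Proof of the main results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:direct}}

\begin{proof}
After adding constants to $g_n$, we may assume that $\hat g_n\to g$ uniformly. Write $\xi_i=Q(\cE_i)$ with i.i.d.\ unit exponentials $\cE_i$. Let $\Gamma_{n,1}<\dots<\Gamma_{n,n}$ be the ordered values of $n\cE_1,\dots,n\cE_n$, and let $Y_{n,1},\dots,Y_{n,n}$ be the corresponding sites. These sites form a uniform random permutation, independent of the $\Gamma_{n,j}$. Hence $(\Gamma_{n,j},Y_{n,j})_j$ converges in law to $(\Gamma_j,Y_j)_j$. By Skorokhod's theorem we may assume almost sure convergence for every $j$. With $(a_n,b_n)=(A_n,B_n)$, the sequence $X_n$ orders the sites by the scores
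\[
S_{n,j}:=\frac{f_n(Y_{n,j})}{A_n}=\frac{q_n(\Gamma_{n,j})}{\lambda(Y_{n,j})}+\hat g_n(Y_{n,j}).
\]
Let $\kappa\le\infty$ be the length of the list. It suffices to show that, almost surely, $X_n^{(k)}$ tends to the $k$-th listed site for $k\le\kappa$, and $g(X_n^{(k)})\to\min g$ for $k>\kappa$.

\emph{Types I--III.} Here $q_n\to M^{-1}$ locally uniformly, so $S_{n,j}\to S_j$. By monotonicity of $q_n$,
\[
\liminf_n\,\min_{i\ge j}S_{n,i}\ \ge\ \min_K\bigl(M^{-1}(\Gamma_j)/\lambda+g\bigr),
\]
and the right side tends to $t^*$ as $j\to\infty$. The $S_j$ are a.s.\ distinct and different from $t^*$. This proves the claim for $k\le\kappa$.

Let $k>\kappa$, which is possible only in type III, and let $j_n$ be the index of the $k$-th smallest score. Since $\mu$ has full support, infinitely many $S_j$ lie below any level exceeding $\min g$. Hence $\limsup S_{n,j_n}\le\min g$. The listed indices eventually occupy the first $\kappa$ places, and every other index has $S_j>\min g$. Therefore $j_n\to\infty$. It follows that $\liminf q_n(\Gamma_{n,j_n})\ge0$, and so $g(X_n^{(k)})\to\min g$.

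\emph{Type IV.} We use Lemma \ref{lem:slow}. If $\Gamma_j<m$, then $S_{n,j}\to g(Y_j)$, and these limits are distinct. If $\Gamma_j>m$, then $S_{n,j}\to\infty$ and $\min_{i>j}S_{n,i}/S_{n,j}\to\infty$, because $\lambda$ is bounded above and away from zero. This is the order in Definition \ref{def:seq}.

\emph{Type V.} If $j\le\kappa$, Lemma \ref{lem:slow} gives $S_{n,j}\to-\infty$ and $\min_{i>j}S_{n,i}\ge-o(|S_{n,j}|)$. So the first $\kappa$ sites keep their order. For $j>\kappa$ we have $S_{n,j}\to g(Y_j)$, and $S_{n,j}\ge g(Y_{n,j})-o(1)$ uniformly in $j$. Since $\mu$ has full support, $g(X_n^{(k)})\to\min g$ for $k>\kappa$.

It remains to compute the densities. In types I--III, the pairs $(Y_j,S_j)$ with $S_j<t^*$ form a Poisson process of intensity $\lambda(x)M'(\lambda(x)(t-g(x)))\,\mu(dx)\,dt$. The probability that no point lies below $t$ is $e^{-\Lambda(t)}$, and the multivariate Mecke formula gives \eqref{eq:dens}. In type IV, exactly $j<k$ of the $\Gamma_i$ lie below $m$ with probability $e^{-m}m^j/j!$, and sorting the corresponding sites contributes the factor $j!\,\one_{\{g(y_1)<\dots<g(y_j)\}}$. The last term of \eqref{eq:dens4} is the Mecke formula for a Poisson process of intensity $m\mu$ ordered by $g$. Type V is immediate.
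\end{proof}

\begin{rem}
In types I and II this proof uses neither the support of $\mu$ nor the continuity of $F$, and ties may be broken arbitrarily. It also applies to independent $\xi_i$ with distribution functions $F_i$ satisfying \eqref{eq:attr} uniformly in $i\le n$, since the normalized quantile functions then converge uniformly in $i$. In particular it covers \cite[Theorem 1.3]{GMS} for continuous $g$, with $O(t^2)$ replaced by a uniform $o(t)$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:types}}

\begin{proof}
If $V$ contains only constants, the limit is an i.i.d.\ sample from $\mu$ and no pair is admissible. So we may assume that Subsection \ref{sec:hazard} applies. Let $R$ be the profile of $X$. Since $X$ is nondegenerate, Proposition \ref{prop:id} shows that $R_r\not\equiv r$ for some $r$, and that $R_r\not\equiv0$ for some $r$.

In each of three cases we fix a level $r$, depending only on $R$, and use the constants $a_n,b_n$ of \eqref{eq:chart}. For any $A_n>0$ and $B_n$, that equation gives
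\begin{equation}\label{eq:ghat}
\hat g_n=\frac{B_n-b_n-a_nu_n}{A_n\lambda}\qquad\text{modulo constants.}
\end{equation}
We shall use repeatedly that every subsequence contains one which defines a chart.

\medskip
\noindent\textbf{Case 1: every $R_r$ is constant.} Both $R_r$ and $r-R_r$ are nondecreasing and somewhere positive. So we can fix $r$ with $0<m:=R_r<r$. For every chart at this level, $N(u)=m$ a.e., and hence $N=m$ on $(0,1)$. Also $N(1)=\infty$, by Lemma \ref{lem:chart}(b). Thus, along the full sequence, $N_n\to m$ on $(0,1)$ and $N_n(1)\to\infty$. In particular $a_n>0$ for large $n$.

By \eqref{eq:inv}, $q_n(s)\to1$ for $s>m$, and $\limsup q_n(s)\le0$ for $s<m$. Lemma \ref{lem:flat}(b), applied to $q_n-1$, gives attraction to type V with $A_n=a_n$ and $B_n=b_n+a_n$. By \eqref{eq:ghat}, $\hat g_n$ is bounded modulo constants, with limit points of the form $(1-u)/\lambda$, $u\in\mathcal U$. These functions vanish somewhere but not everywhere, so they are nonconstant.

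\medskip
For the other two cases, fix $r$ such that $R_r$ is not a.e.\ constant. Put $\Theta(s):=\mu(R_r\le s)$. Let $I=(s_-,s_+)$ be the interval between the essential infimum and supremum of $R_r$, so that $0<\Theta<1$ on $I$. No chart has constant $N$, so $a_n>0$ for large $n$.

Let $(u,N)$ be a chart and set $q:=G_u^{-1}\circ\Theta$ on $I$. If $s\in I$ is a continuity point of $\Theta$ and $v\in(0,1)$, then
\begin{equation}\label{eq:Nq}
v>q(s)\ \Longrightarrow\ N(v)>s,\qquad v<q(s)\ \Longrightarrow\ N(v)<s .
\end{equation}
Indeed, since $R_r=N(u)$, the inequality $N(v)\le s$ implies $G_u(v)\le\Theta(s)$. Likewise $N(v)\ge s$ implies $\Theta(s)=\mu(R_r<s)\le G_u(v)$. We also have $N\le s_+$ on $(0,1)$. So by \eqref{eq:inv}, along the subsequence defining the chart,
\begin{equation}\label{eq:qlim}
\begin{gathered}
q_n(s)\to q(s)\in(0,1)\quad\text{at continuity points $s\in I$ of $\Theta$},\\
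\liminf_n q_n(s)\ge1\quad\text{for }s>s_+ .
\end{gathered}
\end{equation}

\medskip
\noindent\textbf{Case 2: $\Theta$ is constant on $I$.} Then $m:=s_+$ is finite, and for each chart $q$ is a constant $v_0\in(0,1)$. By \eqref{eq:qlim}, the hypotheses of Lemma \ref{lem:flat}(a) hold along the full sequence. So $F$ is attracted to type IV, with $A_n=a_n$ and $B_n=\ell$.

Since $(Q(s/n)-\ell)/a_n\to0$ for $s\in I$, we get $(\ell-b_n)/a_n\to v_0$ along each chart. By \eqref{eq:ghat}, $\hat g_n$ is bounded modulo constants, with limit points $(v_0-u)/\lambda$. These functions take both signs, so they are nonconstant. They belong to $V$, so they have null level sets.

\medskip
\noindent\textbf{Case 3: $\Theta$ is not constant on $I$.}

\smallskip
\noindent\emph{Step 1: $\Theta$ is continuous and strictly increasing on $I$.} We compare the sample sizes $n$ and $n'=\lfloor cn\rfloor$. Choose continuity points $s_1<s_2$ in $I$ with $\Theta(s_1)<\Theta(s_2)$. For each $c$ in some neighborhood of $1$, we can move $s_1,s_2$ slightly so that, in addition, $cs_1,cs_2$ are continuity points in $I$ and $\Theta(cs_1)<\Theta(cs_2)$.

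Fix such a $c$. Take a subsequence along which both $n$ and $n'$ define charts, with associated functions $q$ and $\tilde q$. By the definition of $q_n$,
\[
q_{n'}(sn'/n)=\sigma_nq_n(s)+\zeta_n
\]
for some $\sigma_n>0$ and $\zeta_n\in\R$. Evaluating at $s_1,s_2$ and using \eqref{eq:qlim} shows that $\sigma_n\to\sigma\in(0,\infty)$ and $\zeta_n\to\zeta\in\R$. Hence $\tilde q(cs)=\sigma q(s)+\zeta$ on a dense subset of $I\cap c^{-1}I$, and on all of it by right continuity.

Both $q$ and $\tilde q$ have the same jumps and the same points of increase as $\Theta$. So if $s,cs\in I$, then $s$ is a jump of $\Theta$ exactly when $cs$ is, and likewise for points of increase. This holds for all $c$ near $1$. Since there are only countably many jumps, there are none in $I$. The set of points of increase is nonempty, closed and open in $I$, so it is all of $I$.

\smallskip
\noindent\emph{Step 2: any two charts give affinely related functions $q$.} The idea is to move the clock slightly backwards. Let $(u,N)$ and $(\tilde u,\tilde N)$ be charts at level $r$. By Step 1, $q$ is a homeomorphism of $I$ onto an open interval $J\subset(0,1)$. By \eqref{eq:Nq}, $N=q^{-1}$ on $J$, and by monotonicity $N(v)\in I$ only if $v\in J$. The same holds for the second chart. Put $\chi:=\tilde q\circ q^{-1}$, a continuous increasing function on $J$.

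The function $L$ of Lemma \ref{lem:chart}(c) is continuous on some interval $(-\delta,0]$. This follows by dominated convergence, since $N(u+\tau\lambda)\le N(u)$ and $u+\tau\lambda$ has null level sets. Moreover $L(\tau)<L(0)=\int R_r\,d\mu$ for $\tau<0$, because $N$ is strictly increasing on $J$. The same statements hold for $\tilde L$. Thus for every small $\tau<0$ there is a small $\psi(\tau)<0$ with $\tilde L(\psi(\tau))=L(\tau)$. Set $\psi(0)=0$. Lemma \ref{lem:chart}(c) and Proposition \ref{prop:id}(a) give, for small $\tau\le0$,
\[
N(u+\tau\lambda)=\tilde N(\tilde u+\psi(\tau)\lambda)\qquad\mu\text{-a.e.}
\]
Indeed, both sides equal $R_{L(\tau)}$ if $\tau<0$, and $R_r$ if $\tau=0$. Consequently
\[
\chi(u+\tau\lambda)=\tilde u+\psi(\tau)\lambda
\]
almost everywhere on the relatively open set $\{u+\tau\lambda\in J\}$. By continuity and full support, this holds everywhere on that set.

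Given $v\in J$, choose $x\in K$ with $u(x)=v$. Subtracting the identity for $\tau=0$, we find
\[
\frac{\chi(v+\tau\lambda(x))-\chi(v)}{\tau\lambda(x)}=\frac{\psi(\tau)}{\tau}\qquad\text{for all small }\tau<0 .
\]
The right side does not depend on $v$. The monotone function $\chi$ is differentiable at some point, so $\psi(\tau)/\tau$ has a finite limit as $\tau\uparrow0$. Therefore $\chi$ has the same left derivative at every point of $J$. Being continuous, it is affine.

\smallskip
\noindent\emph{Step 3: attraction.} Fix $s_1<s_2$ in $I$. By \eqref{eq:qlim} and Steps 1 and 2, the ratio
\[
\frac{Q(s/n)-Q(s_1/n)}{Q(s_2/n)-Q(s_1/n)}
\]
converges on $I$, along the full sequence, to a continuous strictly increasing function. Lemma \ref{lem:local} gives \eqref{eq:attr} with $M$ of type I--III, and so $(Q(s/n)-B_n)/A_n\to M^{-1}(s)$.

Compare this with \eqref{eq:qlim} at $s_1$ and $s_2$. Along each chart, $a_n/A_n$ has a positive finite limit, $(B_n-b_n)/A_n$ has a finite limit, and $q$ is an affine image of $M^{-1}$ on $I$. By \eqref{eq:ghat}, $\hat g_n$ is bounded modulo constants.

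\medskip
\noindent\textbf{Conclusion.} The division into cases depends only on $R$, and so does $m$ in Cases 1 and 2. In Case 3, Step 2 applies without change to charts coming from two models with the same $\mu$, $\lambda$ and $R$. No two of the functions $\log s$, $s^{1/\alpha}$, $-s^{-1/\alpha}$, $\alpha>0$, are affinely related on an interval. So the two models have the same $M$. This proves assertion 1.

By Theorem \ref{thm:direct}, $X$ is an $(M,g)$-sequence for each limit point $g$ of $\hat g_n$. Admissibility has been checked in Cases 1 and 2. In Case 3, if $\lambda$ and $g$ were both constant, the list would be $Y_1,Y_2,\dots$, which is degenerate. This proves assertion 2.

For assertion 3, let $g$ and $\tilde g$ be limit points. Choose $t$ and $\tilde t$ with $\Lambda(t)=\tilde\Lambda(\tilde t)$, where the common value is small and positive in types I and III, and large in type II. By \eqref{eq:RM}, $M(\lambda(t-g))=M(\lambda(\tilde t-\tilde g))>0$ on $K$. Hence $g-\tilde g$ is constant.

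In the converse statement $\hat g_n=g$, so convergence follows from Theorem \ref{thm:direct} and determinacy. The list is nonempty with positive probability, so the law of $X^{(1)}$ is not singular. It remains to exclude an i.i.d.\ sample from $\mu$. In types I--III, \eqref{eq:RM} would then make $\lambda(t-g)$ constant on $K$ for an interval of values of $t$, so $\lambda$ and $g$ would both be constant. In type IV the density \eqref{eq:dens4} with $k=1$ is nonconstant. In type V, $X^{(1)}$ lies in the null set $\argmin g$ with probability $e^{-m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:three}}

\begin{proof}
Theorem \ref{thm:direct} shows that (iii) implies (ii), and (ii) clearly implies (i). We may assume that $\min g=0$. The sequence $X^0$ is the limit of the model with unit exponential noise and latencies $g/n$. It is nondegenerate by Theorem \ref{thm:types}. By \eqref{eq:RM}, its profile is $R_r^0=\lambda\,(\Lambda^{-1}(r)-g)_+$. Here $\Lambda(t)=\int\lambda\,(t-g)_+\,d\mu$ vanishes for $t\le0$ and is strictly increasing for $t\ge0$.

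\smallskip
\emph{(i) implies (ii).} Let $X$ be a subsequential limit of $X_n$, with profile $R$. We take a version of $R_r(x)$ that is jointly measurable in $(r,x)$. Define
\[
T:=\Lambda^{-1}(\cE),\qquad \eta(x):=\frac{R_\cE(x)}{\lambda(x)},\qquad \eta^0(x):=(T-g(x))_+ .
\]
The variable $T$ has moments of all orders. By (i), Proposition \ref{prop:id}(b) and polarization, the two families
\[
\int\phi\,\eta\,d\mu\quad\text{and}\quad\int\phi\,\eta^0\,d\mu,\qquad\phi\text{ bounded and Borel},
\]
have the same mixed moments of order at most three. The first moment with $\phi=\lambda$ gives $\E\int R_\cE\,d\mu=\E\,\cE$. Since $\int R_r\,d\mu$ is continuous and at most $r$, it equals $r$ for all $r$.

We now transfer the cubic identity $\eta^0(\eta^0-T+g)^2=0$ to $\eta$. Let $T_j$ and $T_j^0$ be the $\mu$-averages of $\eta$ and $\eta^0$ over $\{g<1/j\}$. Then $|T_j^0-T|\le1/j$. By equality of second moments, $(T_j)$ is Cauchy in $L^2$. Its limit $\tilde T$ satisfies $\E\tilde T=\E T$. We pass to a subsequence of $j$ along which $T_j\to\tilde T$ almost surely.

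Let $\eta_j(x)$ and $\eta_j^0(x)$ be the $\mu$-averages of $\eta$ and $\eta^0$ over the ball of radius $1/j$ about $x$. By the Lebesgue--Besicovitch differentiation theorem and Fubini's theorem, $\eta_j(x)\to\eta(x)$ almost surely for $\mu$-a.e.\ $x$. For such $x$, Fatou's lemma and the equality of moments give
\[
\E\bigl[\eta(x)(\eta(x)-\tilde T+g(x))^2\bigr]
\le\liminf_j\E\bigl[\eta^0_j(x)(\eta^0_j(x)-T^0_j+g(x))^2\bigr]=0 .
\]
Thus, almost surely and for a.e.\ $x$, the value $\eta(x)$ is either $0$ or $\tilde T-g(x)$. In particular $\eta\le(\tilde T-g)_+$, and
\[
\Lambda(T)=\cE=\int\lambda\eta\,d\mu\le\Lambda(\tilde T).
\]
So $T\le\tilde T$. The means agree, so $T=\tilde T$. The last display is then an equality, which forces $\eta=\eta^0$. Hence $R_r=R_r^0$ for a.e.\ $r$, and for all $r$ by continuity. Proposition \ref{prop:id}(c) shows that $X$ and $X^0$ have the same law. Since $K^\N$ is compact, (ii) follows.

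\smallskip
\emph{(ii) implies (iii).} Apply Theorem \ref{thm:types} to the given model and to the exponential one. It gives the same $M$ for both, and the exponential law is attracted only to $v_+$. So $F$ is attracted to $v_+$, and $\hat g_n$ converges modulo constants. Comparing \eqref{eq:RM} with $R^0_r$ for large $r$ shows that the limit is $g$. The classical facts recalled in Section \ref{sec:prelim} give the regular variation, and allow us to change to the constants in (iii) without changing this limit.

\smallskip
Finally let $\ell=0$ and $g_n=g/n$, with $g$ nonconstant. The last condition in (iii) becomes $nA_n\to1$. Together with regular variation this gives $nF(1/n)\to1$, and so $F(t)/t\to1$ by monotonicity. Conversely, $F(t)/t\to1$ implies all the conditions in (iii).
\end{proof}

\section{An example on $D=(0,1)$}\label{sec:ex}

Take $\mu$ to be Lebesgue measure, $\lambda\equiv1$ and $g(x)=x^2$, as in the example of \cite{GMS}. All five types are determinate, and we describe the limit of the first argmin for the noise classes outside type II.

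In type I its density is proportional to $e^{-x^2}$. In type III we have $\Lambda(0-)=\int_0^1x^{-2\alpha}\,dx$. The limit is therefore absolutely continuous for $\alpha\ge1/2$. For $\alpha<1/2$ it has an atom of mass $e^{-1/(1-2\alpha)}$ at the origin.

For the two remaining types, let $U_i$ be i.i.d.\ uniform on $(0,1)$. If $\xi_i=e^{-1/U_i}$ and $g_n(x)=e^{-n/m}x^2$, the limit has type IV, with density
\[
e^{-m}+me^{-mx},\qquad x\in[0,1].
\]
If $\xi_i=-e^{1/U_i}$ and $g_n(x)=e^{n/m}x^2$, the limit has type V and equals
\[
(1-e^{-m})\,dx+e^{-m}\delta_0 .
\]
In both examples every argmin converges in law, although no affine normalization of $\min_{i\le n}\xi_i$ has a nonconstant limit.

\end{document}
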